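# Digital Adaptive Filters: One Identity for the Condition for Convergence and the Rate of Convergence

Claude

*Autonomous unpublished manuscript*

***Abstract*—A short proof is given of the convergence theorem of Weiss and Mitra for the adaptive filter whose misalignment obeys**

$$r(t+1)=r(t)-K\{r'(t)x(t)\}x(t),\qquad \|x(t)\|=1.$$

**The theorem says that a mixing condition on the input is necessary and sufficient for uniform exponential convergence, and it gives two explicit upper bounds. The proof applies the mixing condition to the sum of the misalignments at the two ends of a time window. The inner products of this sum with the inputs split into two orthogonal parts, so no cross term has to be estimated. For $0<K<2$, the resulting identity yields sufficiency, necessity, and the first of the two bounds. For $0<K\le1$, the range assumed by Weiss and Mitra, we also obtain their second bound, which they stated without proof.**

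## I. INTRODUCTION

This paper concerns the main theorem of Weiss and Mitra [1] on the normalized adaptive filter. Its purpose is to derive the whole theorem, constants included, from one orthogonality relation. No earlier result on adaptive filters is assumed.

### A. The Adaptation Algorithm

The task of the filter is to estimate a fixed vector $h\in R^n$ from inputs $x(t)\in R^n$ and outputs $z(t)=h'x(t)$. A prime denotes transposition, and time is counted in samples. With loop gain $K$, the estimate is updated by

$$\hat h(t+1)=\hat h(t)+K\{z(t)-\hat h'(t)x(t)\}x(t).$$

The misalignment $r(t)=h-\hat h(t)$ then satisfies

$$r(t+1)=r(t)-K\{r'(t)x(t)\}x(t). \tag{1}$$

Unless otherwise stated, $\|x(t)\|=1$ and $0<K<2$.

As in [1], *exponential convergence* means that there are $C,b>0$ such that every solution of (1), started at any time $t$ from any vector, satisfies

$$\|r(t+N)\|\le Ce^{-bN}\|r(t)\|,\qquad N\ge0. \tag{2}$$

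### B. Summary of Results

The mixing condition and the theorem of [1] are stated in Section I-D. Our results are as follows.

i) In Section II-A we evaluate the quadratic form of the mixing condition at the vector $r(t)+r(t+T)$. It is exactly a sum of two squared norms.

ii) Bounding the second of these from above proves that mixing is sufficient (Section II-B). The contraction factor obtained is at least as good as the first bound of [1].

iii) Discarding the second proves that mixing is necessary, with a constant that cannot be improved in general (Section III).

iv) The second bound of [1] needs no new analysis of the filter. For $n\ge2$ it is implied by the bound in ii), and for $n=1$, $K\le1$ it is immediate. The Appendix makes the comparison.

Section IV contains consequences and remarks that the proof does not use. We do not treat the separate results of [1] on slowly varying inputs, noise, and implementation errors.

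### C. Known Theoretical Results

All the arguments discussed here begin with the dissipation relation

$$\|r(t)\|^2-\|r(t+1)\|^2=K(2-K)\{r'(t)x(t)\}^2, \tag{3}$$

which is [1, eq. (8)] and is obtained by squaring (1).

Following Sondhi and Mitra [2], Weiss and Mitra apply the mixing condition to the misalignment at the start of a window. They expand the result into three sums and treat each in turn. Their proof of necessity, adapted from Morgan and Narendra [3], uses conical neighborhoods, a finite covering of the sphere, and a perturbation argument. They attribute their second bound to a different method and omit the proof. We know of no published proof of it.

Shorter routes to the equivalence are known. In adaptive control one uses the invariance of uniform observability under output feedback; see Anderson and Johnson [4]. In numerical analysis, (1) is the relaxed Kaczmarz iteration. There the errors in a window are written as the solution of a triangular system with matrix $I+K\Gamma$, where $\Gamma$ is the strictly lower triangular part of the Gram matrix of the inputs. One then estimates $\|I+K\Gamma\|$; see Oswald and Zhou [5]. For $K=1$, Yu and Diakonikolas [6] obtain sharper estimates in terms of $\|\Gamma\|$, using the residual at the end of the window.

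The triangular system gives the bare equivalence quickly, and it gives the first bound of [1] once the cross term in $\|(I+K\Gamma)e\|^2$ has been estimated. That estimate loses too much to give the second bound. In the proof below the cross term is zero, and one argument serves for both bounds and the converse.

The closest precedent for the cancellation is a classical proof of the Ostrowski–Reich theorem on successive overrelaxation [7, Ch. 4]. It isolates the skew-symmetric matrix $\Gamma-\Gamma'$ and writes each *eigenvalue* of the iteration matrix as a quotient of the form $(p-q+is)/(p+q+is)$. We borrow that splitting. Eigenvalue bounds do not control a product of matrices that change from window to window, so we use the splitting to bound a *norm*. Testing at $r(t)+r(t+T)$, which amounts to a Cayley transform, makes this possible. We have not found this step in earlier treatments of the theorem.

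### D. The Mixing Condition

The input is *mixing* if there are an integer $T\ge1$ and a number $\alpha>0$ such that

$$\sum_{j=0}^{T-1}\{d'x(t+j)\}^2\ge\alpha T\|d\|^2\qquad\text{for all }t\text{ and all }d\in R^n. \tag{4}$$

This is now usually called persistent excitation. It forces $T\ge n$, since each window must span $R^n$. Summing (4) over an orthonormal basis gives $\alpha\le1/n$.

Two contraction factors appear in [1]. The first is given by

$$\gamma_1^2=1-\frac{2\alpha KT(2-K)}{2+2K(T-1)+K^2T(T-1)}. \tag{5}$$

The second, $\gamma_0$, is the root in $(0,1)$ of

$$A\gamma=1+K^3\left[\frac{(1-\gamma^2)\,W}{2K(2-K)}\right]^{1/2}, \tag{6}$$

where

$$A=1+\alpha KT+\frac{\alpha(\alpha T+1)K^2T}{2},\qquad W=\frac{T^3(T+1)^2}{4}+\frac{T^2(T+1)(2T+1)}{6}.$$

*Theorem* ([1, Proposition 1 and Appendix]): Let $0<K\le1$. Exponential convergence holds if and only if the input is mixing. Under (4), with $B=\min(\gamma_0,\gamma_1)$,

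$$\|r(t+N)\|\le B^{\lfloor N/T\rfloor}\|r(t)\|\qquad\text{for all }t\text{ and all }N\ge0.$$

For $B>0$ this gives (2) with the constants of [1], namely $C=1/B$ and $b=-(\ln B)/T$. The theorem follows from Propositions 1–3 below.

## II. UPPER BOUND

### A. The Window Identity

Fix $t$ and $T$, and take any solution of (1). Write

$$x_j=x(t+j),\qquad r_j=r(t+j),\qquad e_j=x_j'r_j,$$

and let $e=(e_0,\dots,e_{T-1})'$. Indices of summation lie in $\{0,\dots,T-1\}$. Summing (3) over the window gives

$$\|r_0\|^2-\|r_T\|^2=K(2-K)\|e\|^2. \tag{7}$$

Now reach the two ends of the window from time $j$. By (1),

$$r_0=r_j+K\sum_{i<j}e_ix_i,\qquad r_T=r_j-Ke_jx_j-K\sum_{i>j}e_ix_i.$$

Adding these and multiplying by $x_j'$, we obtain

$$x_j'(r_0+r_T)=(2-K)e_j+K(Se)_j,\qquad S_{ji}=\operatorname{sgn}(j-i)\,x_j'x_i.$$

The matrix $S$ is skew-symmetric, so $Se$ is orthogonal to $e$. Therefore

$$\boxed{\ \sum_j\{x_j'(r_0+r_T)\}^2=(2-K)^2\|e\|^2+K^2\|Se\|^2.\ } \tag{8}$$

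### B. Derivation of the Bound

Since the $x_j$ are unit vectors, Schwarz's inequality gives $(Se)_j^2\le(T-1)(\|e\|^2-e_j^2)$. Summing over $j$, and applying the same inequality to $r_0-r_T=K\sum_je_jx_j$, we have

$$\|Se\|^2\le(T-1)^2\|e\|^2,\qquad \|r_0-r_T\|^2\le K^2T\|e\|^2. \tag{9}$$

Put

$$P=(2-K)^2+K^2(T-1)^2+\alpha K^2T^2,\qquad Q=2\alpha KT(2-K).$$

Use the parallelogram law, then (4) with $d=r_0+r_T$, then (8) and (9):

$$2\alpha T\left(\|r_0\|^2+\|r_T\|^2\right)=\alpha T\|r_0+r_T\|^2+\alpha T\|r_0-r_T\|^2\le P\|e\|^2.$$

Multiplying by $K(2-K)$ and using (7) gives

$$Q\left(\|r_0\|^2+\|r_T\|^2\right)\le P\left(\|r_0\|^2-\|r_T\|^2\right),$$

that is,

$$\|r_T\|^2\le\rho^2\|r_0\|^2,\qquad \rho^2=\frac{P-Q}{P+Q}<1. \tag{10}$$

To compare with (5), note that $P+Q$ increases with $\alpha$. At $\alpha=1$ it equals $2[2+2K(T-1)+K^2(T-1)^2]$. Hence

$$1-\rho^2=\frac{2Q}{P+Q}\ge\frac{Q}{2+2K(T-1)+K^2(T-1)^2}\ge1-\gamma_1^2.$$

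Finally, apply (10) to successive windows and use the monotonicity (3) on the incomplete last window. We have proved the following.

*Proposition 1:* Let $0<K<2$ and let (4) hold. Then $\rho\le\gamma_1<1$, and

$$\|r(t+N)\|\le\rho^{\lfloor N/T\rfloor}\|r(t)\|\qquad\text{for all }t\text{ and all }N\ge0.$$

## III. THE MIXING CONDITION IS NECESSARY

Dropping the last term of (8) and using (7), we find that every solution satisfies

$$\sum_j\{x_j'(r_0+r_T)\}^2\ge\frac{2-K}{K}\left(\|r_0\|^2-\|r_T\|^2\right). \tag{11}$$

Let $Y$ be the matrix that takes $r_0$ to $r_T$, and suppose that $\|Y\|\le\gamma<1$. Then $I+Y$ is invertible, so every $d\in R^n$ equals $r_0+r_T$ for some solution. For that solution,

$$\|r_0\|^2-\|r_T\|^2\ge\frac{1-\gamma}{1+\gamma}\left(\|r_0\|+\|r_T\|\right)^2\ge\frac{1-\gamma}{1+\gamma}\|d\|^2.$$

Substitution in (11) gives the converse.

*Proposition 2:* Let $0<K<2$. If $\|r(t+T)\|\le\gamma\|r(t)\|$ with $\gamma<1$, for all $t$ and all solutions started at time $t$, then (4) holds with

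$$\alpha=\frac{2-K}{KT}\cdot\frac{1-\gamma}{1+\gamma}. \tag{12}$$

In particular, (2) implies mixing: choose $T$ so that $\gamma=Ce^{-bT}<1$.

The constant (12) is attained for every $n$ and every $K\le1$. If the input cycles through an orthonormal basis and $T=n$, then $Y=(1-K)I$. With $\gamma=1-K$, formula (12) gives $\alpha=1/n$, the largest possible value.

## IV. DISCUSSION OF THE BOUNDS

### A. Accuracy for Small K

Consider one window whose inputs span $R^n$. Let $\alpha$ be the smallest eigenvalue of $T^{-1}\sum_jx_jx_j'$, and put

$$a=\alpha KT,\qquad \sigma^2=K^2\left[(T-1)^2+\alpha(1-\alpha)T^2\right]. \tag{13}$$

Expansion shows that

$$P\pm Q=(2-K\pm a)^2+\sigma^2. \tag{14}$$

The derivations of (10) and (12) involve only this window. Together they give

$$\frac{2-K-a}{2-K+a}\ \le\ \|Y\|\ \le\ \left[\frac{(2-K-a)^2+\sigma^2}{(2-K+a)^2+\sigma^2}\right]^{1/2}.$$

For fixed $T$, the two sides differ by $O(K^3)$ as $K\to0$.

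For fixed $\alpha$ and $T$, expansion of (5) and (6) gives

$$\gamma_1^2-\gamma_0^2=2\alpha(1-\alpha)K^2T^2+O(K^3).$$

Thus the second bound of [1] is not a consequence of the first.

### B. Dependence on the Loop Gain K

With $\kappa^2=(T-1)^2+\alpha T^2$, we have

$$\frac PQ=\frac1{2\alpha T}\left[\frac{2-K}{K}+\kappa^2\frac{K}{2-K}\right].$$

Hence $\rho$ is smallest at $K=2/(1+\kappa)$, where $\rho^2=(\kappa-\alpha T)/(\kappa+\alpha T)$. For large $T$ and small $\alpha$ this gain is about $2/T$, while optimizing (5) gives about $\sqrt2/T$. Both values optimize a bound, and neither need be best for a particular input.

### C. Inputs That Are Not Normalized

A footnote in [1] extends (5) to inputs with $\|x(t)\|\le L$. For completeness we prove such an extension, by condensing the original argument of [1] into one weighted Schwarz inequality.

Assume (4) and $0<KL^2<2$. First let $L=1$, so that (7) holds with "$\ge$". From $x_j'r_0=e_j+K\sum_{i<j}(x_j'x_i)e_i$ we get

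$$(x_j'r_0)^2\le(1+jK)\Big(e_j^2+K\sum_{i<j}e_i^2\Big).$$

After summation over $j$, the coefficient of $e_i^2$ is

$$1+iK+K\sum_{j>i}(1+jK)\le1+K(T-1)+\tfrac12K^2T(T-1).$$

With (4) at $d=r_0$, this gives $\|r_T\|\le\gamma_1\|r_0\|$. For general $L$, replace $x,K,\alpha$ by $x/L,\ KL^2,\ \alpha/L^2$ to obtain

$$\|r_T\|^2\le\left[1-\frac{2\alpha KT(2-KL^2)}{2+2KL^2(T-1)+K^2L^4T(T-1)}\right]\|r_0\|^2.$$

The footnote has $L^2T-1$ in place of $L^2(T-1)$. For $L\ge1$ it follows from the bound above. For $L<1$ it fails as printed, as the example $n=T=1$, $x(t)\equiv L$, $\alpha=L^2$ shows.

## APPENDIX
## COMPARISON WITH THE SECOND BOUND

The left side of (6) increases with $\gamma$ on $[0,1]$, and the right side decreases. Any $\gamma\in[0,1]$ at which the left side is at most the right side therefore satisfies $\gamma\le\gamma_0$. We use the notation (13) and the algebraic identity (14), with $\alpha$ any constant for which (4) holds. Note that $A=1+a+a(K+a)/2$.

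*The case $n\ge2$.* Here $\alpha\le1/2$ and $T\ge2$. Define the complex numbers

$$w=K+a+i\sigma,\qquad \zeta=1+\frac{a(2+w)}2.$$

Then $\operatorname{Re}\zeta=A$. By (14), $|2-w|^2=P-Q$ and $|2-w+2a|^2=P+Q$. Since

$$\zeta(2-w)=(2-w+2a)-\frac{aw^2}{2},$$

the triangle inequality gives

$$A\sqrt{P-Q}\le\sqrt{P+Q}+\frac{a|w|^2}{2}.$$

Moreover,

$$|w|^2=K^2\left[1+2\alpha T+\alpha T^2+(T-1)^2\right]\le K^2\left[\tfrac32T^2-T+2\right]\le2K^2T^2.$$

Hence

$$A\rho\le1+K^3\frac{\alpha T^3}{\sqrt{P+Q}}. \tag{15}$$

On the other hand, $W\ge T^5/4$ and $\alpha\le1/2$, so

$$\frac{(1-\rho^2)W}{2K(2-K)}=\frac{2\alpha TW}{P+Q}\ge\frac{\alpha T^6}{2(P+Q)}\ge\frac{\alpha^2T^6}{P+Q}. \tag{16}$$

By (15) and (16), the left side of (6) is at most the right side at $\gamma=\rho$. Thus $\rho\le\gamma_0$.

*The case $n=1$, $K\le1$.* Here $r_T=(1-K)^Tr_0$, and there is nothing to prove if $K=1$. For $K<1$, the binomial series and $\alpha\le1$ give

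$$(1-K)^{-T}\ge1+KT+\tfrac12K^2T(T+1)\ge A.$$

Equation (6) shows that $\gamma_0\ge1/A$, so $(1-K)^T\le\gamma_0$.

We collect the two cases.

*Proposition 3:* Let (4) hold. Suppose that $n\ge2$ and $0<K<2$, or that $n=1$ and $0<K\le1$. Then $\|r(t+T)\|\le\gamma_0\|r(t)\|$ for all $t$.

Iterating over windows as in Proposition 1 completes the proof of the theorem.
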